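\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\begin{document}

\title{\bf Optimal log-rank tests for transition probabilities in Markov and non-Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
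This paper develops the analogue of log-rank theory for the hypothesis that two groups share the probability of one particular transition of a multi-state process, while their transition intensities may differ. We construct a log-rank process by running the Aalen--Johansen recursion and repeatedly pooling the two groups. It converges to a Brownian motion under the null hypothesis, which yields consistent omnibus tests with universal critical values. We determine the largest local power that any valid test can have, and show that a weighted log-rank test attains it. These results hold for Markov processes under history-dependent censoring and for non-Markov processes under random censoring. The intensities need only be bounded. We also show that the sample size required to detect a given alternative is, up to constants, the inverse squared Hellinger distance between two probability flows. Finally, Gray's test and the existing linear, $L^2$-norm and Kolmogorov--Smirnov-type tests, the latter three with any weight function, can have power arbitrarily close to their level where the log-rank test has power arbitrarily close to one.
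\end{abstract}

\section{Introduction}

Many clinical questions concern the probability of being in one particular state of a multi-state process, such as being alive and in relapse. When the only states are alive and dead, the comparison of two groups is well understood. The log-rank process \citep{Mantel66} is asymptotically a Brownian motion under the null hypothesis. It carries all the information about the difference between the survival curves, and a suitable weighting of it is most powerful against any given local alternative \citep{Gill80,ABGK}.

This theory rests on the fact that two survival curves agree exactly when the hazards agree. No such equivalence holds for a general transition probability. A treatment may raise both the rate of relapse and the rate of death after relapse, and leave the probability of being alive in relapse unchanged. The null hypothesis is thus a continuum of nonlinear constraints on unknown intensities. Without the Markov assumption, these intensities are functions of the entire history.

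Tests of this hypothesis were first developed for competing risks and related models \citep{Gray88,Pepe91,Lin97}; see also \citet{DP14}. For general Markov processes, \citet{Bluhmki18} gave a bootstrap confidence band. \citet{Bak19} proposed a linear, an $L^2$-norm and a Kolmogorov--Smirnov-type test, all based on a weighted difference of Aalen--Johansen estimators, and extended them to non-Markov processes. He observed that different tests may be preferable under different alternatives. Related procedures are given by \citet{DT17} and \citet{BB22}. These works establish validity and consistency, but do not determine how much power is available or how to obtain it. Their omnibus statistics have null distributions that depend on the unknown process. Efficiency is understood for estimation at a fixed time \citep{Maltzahn26,Mao26}, and for competing risks when every cause follows a transformation model \citep{MaoLin17}. Neither theory covers a hypothesis that constrains one whole curve and nothing else.

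This paper solves the optimal testing problem for any transition of a right-censored finite-state process with bounded intensities. We construct a log-rank process and show that it converges to a Brownian motion with a drift that determines the difference between the two curves (Theorem 1). We derive the power envelope, attain it, and show that the log-rank process loses no information about that difference (Theorem 2). We characterize, up to constants and in finite samples, the number of subjects needed to detect any given alternative (Theorem 3). We also show that the loss incurred by existing tests is unbounded (Theorem 4).

Several of our tools are classical. The recursion is a Kalman filter \citep{Kalman60}, and its limit is an innovation process in the sense of \citet{Kailath68} and \citet{Hitsuda68}. The use of innovations to obtain distribution-free tests is due to \citet{Khm81}. Optimal combination of many moment conditions goes back to \citet{Cham87} and \citet{CF00}, and our notion of local optimality follows \citet{CHS96}. Stratifying on a discretized history to recover information lost to censoring is an idea of \citet{MT96}. Three further ingredients are needed here. First, the Gaussian limit of the problem is equivalent to white noise, even when states are empty and the flow through the state of interest vanishes (Lemma 1). Second, the Aalen--Johansen estimator admits an expansion that requires neither positivity nor the Markov property, with an error polynomial in the number of states (Lemma 3). Third, every process can be thinned so that it satisfies the null hypothesis \emph{exactly}, at a controlled cost in Hellinger distance (Lemma 4). The last construction gives both of our bounds on the power of arbitrary tests.

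Section 2 defines the tests and states their properties. Section 3 compares them with existing tests, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

\section{Two-sample log-rank tests}

\subsection{Model and nonparametric estimation}

Each subject belongs to group 1 or 2, starts in state $h$, and moves among the states $\mathcal I=\{1,\ldots,q\}$ during a finite interval $[0,\tau]$. We include the group label in the state, so that $X(t)\in\{1,2\}\times\mathcal I$. Let $\PP$ be the \emph{sum} of the two group-specific distributions of the path $X$, and let $\EE$ denote integration with respect to it. We call $\PP$ the law. Let $N_m(t)$ count the jumps into state $m$, let $a_m(t)$ be its predictable intensity given the history of $X$, and put $M_m(t)=N_m(t)-\int_0^ta_m(u)du$. The path is observed up to a censoring time $T$, and $Y(t)=1\{T\ge t\}$.

Fix $j\in\mathcal I$. Let $c$ equal $1$ at the state $(1,j)$, $-1$ at $(2,j)$, and $0$ elsewhere. The null hypothesis is
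\[
H_0:\quad \Delta(t)\equiv P^{(1)}_{hj}(0,t)-P^{(2)}_{hj}(0,t)=\EE\,c(X(t))=0,\qquad t\in[0,\tau].
\]
Give a jump into $m$ the sign $\sigma_m(t)=c(m)-c(X(t-))$. The positive jumps are the entries into $j$ in group 1 and the exits from $j$ in group 2. The negative jumps are the exits in group 1 and the entries in group 2. Define
\[
a_\pm(t)=\sum_m1\{\sigma_m(t)=\pm1\}a_m(t),\qquad F_\pm(t)=\EE\,a_\pm(t).
\]
Then $\Delta'=F_+-F_-$, so $H_0$ says that the two \emph{flows} $F_+$ and $F_-$ agree almost everywhere. We assume the following conditions, for some constant $\Lambda$.
\begin{itemize}
\item[\textbf{C1.}] The $n$ subjects are i.i.d., and each belongs to group $i$ with probability $\lambda_i$.
\item[\textbf{C2.}] $\sum_ma_m(t)\le\Lambda$.
\item[\textbf{C3.}] $G(t)=\Pr(T\ge t\mid X)$ is predictable with respect to the history of $X$. For a subject of group $i$, $\pi(t)\equiv\lambda_iG(t)\ge1/\Lambda$ on $[0,\tau]$.
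\item[\textbf{C4.}] One of two models is adopted. In the Markov model (M), $a_m(t)$ depends only on $t$ and $X(t-)$. In the non-Markov model (N), the intensities are unrestricted and $G(t)$ depends only on $t$ and the group.
\end{itemize}

\begin{remark}
States may be empty, the number of transitions may be unbounded, and no continuity of the intensities or of the censoring distribution is required. The states $h$ and $j$ need not be adjacent. For a starting time $s>0$, the results apply to the data recorded after $s$ on the subjects observed in $h$ at time $s$ \citep{PS18}.
\end{remark}

To use the history in model (N), we let the process remember its past on a grid. For $\nu$ a power of two, put
\[
\bar X(t)=\big(X(t\wedge\tau/\nu),\,X(t\wedge2\tau/\nu),\ldots,X(t\wedge\tau)\big).
\]
This process has $\bar q=2q^\nu$ states and jumps exactly when $X$ does. For $\nu=1$ it is $X$. Its last coordinate is $X(t)$, so $c$ may be regarded as a column vector indexed by its states.

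Let $N_{ll'}(t)$ be the number of observed transitions of $\bar X$ from $l$ to $l'$ in the sample, and $Y_l(t)$ the number at risk in $l$. Let $\hat\bA$ have off-diagonal entries $\hat A_{ll'}(t)=\int_0^tY_l^{-1}dN_{ll'}$ and zero row sums. The estimators of \citet{AJ78} are
\[
\hat\bP(s,t)=\prod_{s<u\le t}\{\mathbf I+d\hat\bA(u)\},\qquad \hat p(t)=p(0)\hat\bP(0,t),\qquad\hat\Delta(t)=\hat p(t)c,
\]
where the row vector $p(0)$ has ones at the two initial states and zeros elsewhere. Let $\be_{ll'}$ be the row vector with $-1$ at $l$, $1$ at $l'$ and zeros elsewhere. The usual covariance estimator is built from
\[
\hat\bO(s,t)=\int_{(s,t]}\hat\bP(u,t)^\top d\hat\bR(u)\hat\bP(u,t),\qquad
d\hat\bR(u)=\sum_{l\ne l'}\frac{n\hat p_l(u-)^2}{Y_l(u)^2}\,\be_{ll'}^\top\be_{ll'}\,dN_{ll'}(u).
\]

\subsection{The log-rank process and omnibus tests}

Let $t_k=k\tau/K$ and $\hat\bP_k=\hat\bP(t_{k-1},t_k)$. Start from $\tilde p_0=p(0)$ and $\bS_0=\mathbf 0$. For $k=1,\ldots,K$, perform the following steps.
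\begin{enumerate}
\item Advance the estimate and its covariance:
\[
\tilde p_k^-=\tilde p_{k-1}\hat\bP_k,\qquad \bS_k^-=\hat\bP_k^\top\bS_{k-1}\hat\bP_k+\hat\bO(t_{k-1},t_k).
\]
\item Record the discrepancy between the groups and its variance:
\[
\hat b_k=\sqrt n\,\tilde p_k^-c,\qquad \hat v_k=c^\top\bS_k^-c+K^{-3}.
\]
\item Pool the groups, by regressing the estimate on the discrepancy:
\[
\kappa_k=c^\top\bS_k^-/\hat v_k,\qquad\tilde p_k=\tilde p_k^--(\tilde p_k^-c)\kappa_k,\qquad\bS_k=\bS_k^--\hat v_k\kappa_k^\top\kappa_k.
\]
\end{enumerate}
The \emph{log-rank process} and its variance process are
\[
\hat B(t)=\sum_{t_k\le t}\hat b_k,\qquad\hat V(t)=\sum_{t_k\le t}\hat v_k.
\]
The term $K^{-3}$ protects against intervals without events. The tuning constants are chosen without reference to the unknown law, as follows.
\begin{itemize}
\item[\textbf{C5.}] $K\to\infty$ and $K=O(n^{1/10})$. In model (M), $\nu=1$. In model (N), $\nu\to\infty$ and $\nu=o(\log n)$.
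\end{itemize}

To describe the limit, put $r(t)=1/\EE\{\pi(t)\mid X(t-)\}$, which lies in $[1,\Lambda]$, and
\[
v(t)=\EE[r(t)\{a_+(t)+a_-(t)\}],\qquad V(t)=\int_0^tv(u)du.
\]
Thus $F_++F_-\le v\le\Lambda(F_++F_-)$. We exclude the trivial case $V(\tau)=0$. A \emph{score} is a predictable process $g=(g_m(t))$ with
\[
\|g\|^2=\EE\int_0^\tau\sum_mg_m(t)^2\,\frac{a_m(t)}{r(t)}\,dt<\infty.
\]
In model (M) it must depend only on $t$ and $X(t-)$. The scores form a Hilbert space $\HH$. Define
\[
S_g(t)=\sum_m\int_0^tg_m\,dM_m,\qquad\delta_g(t)=\EE\{c(X(t))S_g(t)\},\qquad \WW_n(g)=\frac1{\sqrt n}\sum_{i=1}^nS_{g,i}(\tau\wedge T_i),
\]
where $i$ indexes subjects.

A \emph{local sequence} at a null law $\PP$, with score $g$, is a sequence of laws $\PP_n$ in the model, with total intensity at most $2\Lambda$, such that
\[
\int\Big\{\sqrt n\big(d\PP_n^{1/2}-d\PP^{1/2}\big)-\tfrac12S_g(\tau)\,d\PP^{1/2}\Big\}^2\to0.
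\]
The allocation probabilities and the distribution of $T$ given $X$ are held fixed. For bounded $g$, the intensities $(1+g_m/\sqrt n)a_m$ give an example. Along a local sequence $\sqrt n\Delta_n\to\delta_g$ uniformly, and we call $\delta_g$ its \emph{difference}. Many scores have the same difference. Let
\[
I(\delta)=\min\{\|g\|^2:\delta_g=\delta\},
\]
and let $g_\delta$ be the minimizer. Finally, let $\mathcal D$ be the set of functions $\int_0^\cdot x\,dV$ with $x\in L^2(dV)$, and let $\mathbb B$ be a standard Brownian motion.

\begin{thm}
Assume C1--C5.
\begin{enumerate}
\item[(a)] At every law, $\{\delta_g:g\in\HH\}=\mathcal D$. There is a linear bijection $\delta\mapsto w_\delta$ from $\mathcal D$ to $L^2(dV)$ such that $I(\delta)=\int w_\delta^2\,dV$ and $w_\delta(t)$ depends only on the restriction of $\delta$ to $[0,t]$. Moreover, $I(\delta)$ lies between two positive multiples of $\int(d\delta/dV)^2dV$, with factors depending only on $\Lambda$ and $\tau$.
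\item[(b)] Along every local sequence with difference $\delta$, $\hat V\to V$ uniformly in probability and
\[
\hat B\leadsto\mathbb B\circ V+\int_0^\cdot w_\delta\,dV
\]
in the uniform norm. In particular, $\hat B\leadsto\mathbb B\circ V$ under $H_0$.
\item[(c)] Under a fixed alternative, $\hat V\to V$ and $n^{-1/2}\hat B\to\int_0^\cdot w_\Delta\,dV\not\equiv0$, both uniformly in probability.
\end{enumerate}
\end{thm}

The continuous mapping theorem now gives omnibus tests that need no resampling.

\begin{corollary}
Under $H_0$,
\[
\frac{\int\hat B^2d\hat V}{\hat V(\tau)^2}\overset d\to\int_0^1\mathbb B(u)^2du,\qquad
\frac{\sup_t|\hat B(t)|}{\hat V(\tau)^{1/2}}\overset d\to\sup_{0\le u\le1}|\mathbb B(u)|.
\]
Both statistics tend to infinity in probability under every fixed alternative.
\end{corollary}

\subsection{Most powerful tests}

Suppose that we want high power against differences proportional to $\delta\in\mathcal D$, and let $\hat\delta$ estimate $\delta$. A natural choice is $\delta(t)=\phi\{P_{hj}(0,t)\}$, where $\phi$ is Lipschitz near the range of the common curve and vanishes at its initial value. Proportional odds correspond to $\phi(x)=x(1-x)$, and proportional subdistribution hazards to $\phi(x)=-(1-x)\log(1-x)$. By Lemma 3 in the Appendix, the plug-in estimator then satisfies the condition of Theorem 2 below.

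Pass $\hat\delta$ through the same filter as the data. With $\mu_0=0$, put
\begin{equation}\label{filter}
\hat d_k=\hat\delta(t_k)-\mu_{k-1}\hat\bP_kc,\qquad\mu_k=\mu_{k-1}\hat\bP_k+\hat d_k\kappa_k,
\end{equation}
and define
\[
\hat U=\sum_{k=1}^K\frac{\hat d_k\hat b_k}{\hat v_k},\qquad\hat I=\sum_{k=1}^K\frac{\hat d_k^2}{\hat v_k}.
\]
The \emph{log-rank test for $\delta$} rejects when $\hat U/\hat I^{1/2}>z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

Call a sequence of tests \emph{valid} at $\PP$ if its rejection probability has upper limit at most $\alpha$ along every local sequence at $\PP$ whose members all satisfy $H_0$. This is weaker than uniform asymptotic control of the level.

\begin{thm}
Assume C1--C5 at a null law $\PP$. Let $\delta\in\mathcal D$ be nonzero, and suppose that $\sup_t|\hat\delta(t)-\delta(t)|=o_p(n^{-1/4})$.
\begin{enumerate}
\item[(a)] Along every local sequence with difference $\theta\delta$, $\theta>0$, the power of any valid test has upper limit at most
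\[
\Phi\big\{\theta\sqrt{I(\delta)}-z_{1-\alpha}\big\}.
\]
\item[(b)] $\hat U=\WW_n(g_\delta)+o_p(1)$ and $\hat I\overset p\to I(\delta)$. The log-rank test for $\delta$ is valid, and it attains the bound in (a) along all these sequences simultaneously.
\item[(c)] For any valid sequence of tests, every subsequence has a further subsequence with the following property. There is a test $\varphi$ with $E\varphi(\mathbb B\circ V)\le\alpha$ such that, for all $\delta_1\in\mathcal D$, the power along local sequences with score $g_{\delta_1}$ converges to $E\varphi(\mathbb B\circ V+\int_0^\cdot w_{\delta_1}dV)$.
\end{enumerate}
\end{thm}

Theorem 1(b) and Theorem 2(c) together reduce the local problem to that of testing for drift in a Brownian motion. Any power function that a test can guarantee, over all scores with a given difference, is available from the limit of $\hat B$ alone.

\begin{remark}
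Consider the survival model, with $h=j$ the state alive, common survival function $S$, and $\delta=S\log S$. The equation $\delta_g=\delta$ says that the scores of the two groups differ by one. Hence $g_\delta$ equals $y_2/(y_1+y_2)$ in group 1 and $-y_1/(y_1+y_2)$ in group 2, where $y_i(t)$ is the probability of being at risk in group $i$. Thus $\hat U$ is asymptotically equivalent to the classical log-rank statistic.
\end{remark}

\begin{remark}
If the process is Markov and the censoring is random, then $I(\delta)$ is the same in models (M) and (N); see the proof of Lemma 2. In that case, dropping the Markov assumption costs no asymptotic power.
\end{remark}

\begin{remark}
Suppose that a trial is analyzed twice, with censoring times $T^1\le T^2$ that are jointly independent of the path given the group. Let $g^1_\delta$ and $g^2_\delta$ be the two minimizers. Since $g^2_\delta-g^1_\delta$ has difference zero, it is orthogonal to $g^1_\delta$ in the inner product of the first analysis. The asymptotic covariance of the two statistics $\hat U$ is therefore the variance of the first. Standard group sequential boundaries apply, in line with the principle of \citet{STR97}.
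\end{remark}

\subsection{Extension to finite samples}

Theorem 1(a) shows that local power is governed by the derivative of the difference, measured relative to the flow through $j$. The same is true without a limit. Define the squared Hellinger distance between the flows,
\[
\rho^2(\PP)=\int_0^\tau\Big\{\sqrt{F_+(t)}-\sqrt{F_-(t)}\Big\}^2dt.
\]
The \emph{size} of a test is the supremum of its rejection probability over all null laws, allocation probabilities and censoring mechanisms that satisfy C1--C4 with the given $\Lambda$.

\begin{thm}
Let $0<\alpha<1/3$. There are positive constants $c_1$ and $c_2$, depending only on $q,\Lambda,\tau$ and $\alpha$, such that the following holds in either model, for every $n$ and every alternative $\PP$ satisfying C1--C4.
\begin{enumerate}
\item[(a)] If $n\rho^2(\PP)\le c_1$, every test of size at most $\alpha$ has power at most $2\alpha$ at $\PP$.
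\item[(b)] If $n\rho^2(\PP)\ge c_2$, there is a test of size at most $\alpha$ with power at least $1-\alpha$ at $\PP$. It depends on $\PP$ only through $F_+$ and $F_-$.
\end{enumerate}
\end{thm}

\section{Efficiency comparisons}

No test is best against all alternatives. We therefore allow the tests of \citet{Bak19} to choose their weight with knowledge of the alternative, and we evaluate Gray's test at the alternative for which it was designed.

\begin{thm}
For every $\varepsilon>0$ and each class of tests below, there are a null law satisfying C1--C4 for some $\Lambda$, and a nonnegative $\delta\in\mathcal D$, with the following property. Along local sequences with difference $\delta$, the log-rank test for $\delta$ has limiting power at least $1-\varepsilon$, while every test in the class with asymptotic level $\alpha$ has limiting power at most $\alpha+\varepsilon$.
\begin{enumerate}
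\item[(a)] The linear, $L^2$-norm and Kolmogorov--Smirnov-type tests of \citet{Bak19}, with any bounded nonnegative limiting weight that is not almost everywhere zero. The law is an uncensored Markov illness-death model with constant intensities.
\item[(b)] The test of \citet{Gray88} with its standard weight. The law is a competing risks model, and $\delta$ corresponds to proportional subdistribution hazards.
\item[(c)] All tests asymptotically equivalent to an almost surely continuous function of $\sqrt n\hat\Delta$, where $\hat\Delta$ is the ordinary Aalen--Johansen difference ($\nu=1$). The law is a non-Markov illness-death model with censoring probability one half.
\end{enumerate}
\end{thm}

The three losses have different causes. In (a), a nonnegative weight cannot cancel the noise that the estimated difference has accumulated before the treatment acts. In (b), Gray's weights ignore information carried by early competing events. In (c), the Aalen--Johansen estimator is consistent \citep{DS01} but ignores the prognostic history of censored subjects. \citet{Mao26} quantifies the corresponding loss at a fixed time.

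\section{Concluding remarks}

The comparison of one transition probability has the same local structure as the comparison of two survival curves. There is a process with a Brownian null limit that loses no information, and its weighted versions are most powerful. It is computed from standard Aalen--Johansen output by a short recursion, which is the same for Markov and non-Markov processes.

The results concern right-censored cohorts with a common starting state. Delayed entry and missing absorbing states are not treated. The rates in C5 are sufficient conditions that we have not tried to optimize, and the constants in Theorem 3 are not sharp. In model (N), the speed of convergence depends on how well the remembered states summarize the history. We report no simulations, and the choice of $K$ and $\nu$ in small samples remains to be studied.

\appendix
\section{Proofs}

Throughout, $C$ is a constant that depends only on $\Lambda$ and $\tau$ and may change between lines. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. For a function $\omega$ of time, $\|\omega\|$ is the norm in $L^2(dV)$. Sums over $m$ are suppressed in expressions such as $\int g\,dM$ and $\int g^2a\,dt$.

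By C3, the $M_m$ remain martingales when the censoring is added to the filtration. By C4, $\WW_n(g)$ has mean zero and variance $\|g\|^2$. Differentiability in quadratic mean passes to any function of the data, with the score replaced by its conditional expectation, and it implies local asymptotic normality \citep[Lemmas 25.34 and 25.14]{vdV98}. By optional stopping, the score of one observed record is $S_g(\tau\wedge T)$. Hence the log likelihood ratio of the sample along a local sequence is
\begin{equation}\label{lan}
\WW_n(g)-\tfrac12\|g\|^2+o_p(1).
\end{equation}

\subsection{Proof of Theorem 1}

Lemmas 1--3 do not assume $H_0$. Define $(J_0\omega)_m(t)=r(t)\sigma_m(t)\omega(t)$. By the definition of $v$, the map $J_0:L^2(dV)\to\HH$ is an isometry.

\begin{lemma}
There are scores $f_t$, vanishing after time $t$ and satisfying $\|f_t\|^2\le\Lambda^2v(t)$, such that $J\omega=J_0\omega+\int_0^\tau\omega(t)f_t\,dt$ satisfies
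\[
\langle J\omega,g\rangle=\int\omega\,d\delta_g,\qquad C^{-1}\|\omega\|\le\|J\omega\|\le C\|\omega\|.
\]
Let $\Pi_t$ be the projection onto $\mathcal Y_t=\{J\omega:\omega=0\text{ after }t\}$. Then $\UU\omega=J\omega-\int_0^\tau\omega(t)\Pi_tf_t\,dt$ is an isometry onto $\mathcal Y_\tau$. Theorem 1(a) holds with $w_{\delta_g}=\UU^*g$ and $g_\delta=\UU w_\delta$.
\end{lemma}

\begin{proof}
Put $\beta=a_+-a_-$. The product rule for $c(X(t))S_g(t)$ gives
\begin{equation}\label{deriv}
\delta_g'(t)=\EE\sum_m\sigma_m(t)g_m(t)a_m(t)+\EE\{\beta(t)S_g(t)\}.
\end{equation}
We have $\EE\beta(t)^2\le\Lambda v(t)$ and $\EE S_g(t)^2\le\Lambda\|g1_{[0,t]}\|^2$. By the Riesz theorem, the last term of \eqref{deriv} is $\langle f_t,g\rangle$ for a score $f_t$ with the stated properties. This proves the identity for $J$ and the upper bound.

For the lower bound, restrict $J\omega$ to times in $(s,s']$. Only the $f_t$ with $t>s$ contribute, so
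\[
\|\omega1_{(s,s']}\|\le\|J\omega\|+\Lambda\sqrt{s'-s}\,\|\omega1_{(s,s']}\|+\Lambda\sqrt\tau\,\|\omega1_{(s',\tau]}\|.
\]
Apply this successively, backwards from $\tau$, on intervals with $\Lambda\sqrt{s'-s}\le1/2$. The lower bound follows, and so each $\mathcal Y_t$ is closed.

For $s<t$, the score $\UU1_{(s,t]}$ belongs to $\mathcal Y_t$. It also equals
\[
J_01_{(s,t]}+\int_s^t(f_u-\Pi_uf_u)du.
\]
The first term is orthogonal to $\mathcal Y_s$, whose elements vanish after time $s$. So is the second, because $\mathcal Y_s\subset\mathcal Y_u$ for $u\ge s$. Thus $t\mapsto\UU1_{[0,t]}$ has orthogonal increments. The second term has norm at most $C(t-s)$. Summing squared norms over finer and finer partitions gives $\|\UU1_{[0,t]}\|^2=V(t)$, so $\UU$ is an isometry.

Write $\Pi_tf_t=J\psi_t$, where $\psi_t$ vanishes after $t$ and $\|\psi_t\|^2\le Cv(t)$. The operator $\Psi\omega=\int\omega(t)\psi_t\,dt$ has squared Hilbert--Schmidt norm $\int_{\{v>0\}}\|\psi_t\|^2/v(t)\,dt\le C$, so it is compact. Since $\UU=J(\mathrm{Id}-\Psi)$ is an isometry, $\mathrm{Id}-\Psi$ is injective. By the Fredholm alternative it is invertible, and $\UU$ has range $\mathcal Y_\tau$.

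Now $J^*g=d\delta_g/dV$, and $J^*$ is onto because $J$ is bounded below. Hence the differences $\delta_g$ fill $\mathcal D$. Put $w_\delta=(\mathrm{Id}-\Psi^*)(d\delta/dV)$. This is a bijection, and $w_{\delta_g}=\UU^*g$. It depends only on the past because $(\Psi^*x)(t)=\langle\psi_t,x\rangle/v(t)$. The solution of $\UU^*g=w_\delta$ with least norm is $\UU w_\delta$. As this score lies in the range of $J$,
\begin{equation}\label{var}
I(\delta)=\|w_\delta\|^2=\sup_{\omega\ne0}\frac{(\int\omega\,d\delta)^2}{\|J\omega\|^2}.
\end{equation}
The bounds on $J$ give the last assertion of Theorem 1(a).
\end{proof}

We next introduce the Markov approximation that the estimator fits. Let
\[
\bar a_m(t)=\EE\{a_m(t)\mid\bar X(t-)\},\qquad\eta_n^2=\EE\int_0^\tau\Big(\sum_m|a_m-\bar a_m|\Big)^2dt.
\]
At a given time, a jump of $X$ to $m$ takes $\bar X$ from $l$ to a determined state $l'$. The $\bar a_m$ thus define a cumulative intensity matrix $\bA$ on the states of $\bar X$, with product integral $\bP(s,t)$. The row vector $p_l(t)=\PP\{\bar X(t)=l\}$ satisfies $dp=p\,d\bA$, so $p(t)=p(0)\bP(0,t)$. Write $r_l(t)$ for the value of $r(t)$ when $\bar X(t-)=l$. Where $p_l(t)=0$, set $\bar a=0$ and $r_l=1$. Then $Y_l(t)$ is binomial with parameters $n$ and $p_l(t)/r_l(t)$.

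A \emph{working score} is a score that depends only on $t$ and $\bar X(t-)$. For such $g$, put
\[
\zeta(g)=\int_0^\tau Yg\,(dN-\bar a\,dt),\qquad\bar\WW_n(g)=n^{-1/2}\sum_{i=1}^n\zeta_i(g).
\]
For a column vector $\phi$, let $\gamma_{t,\phi}$ be the working score whose value for a jump $l\to l'$ at time $u$ is $r_l(u)\be_{ll'}\bP(u,t)\phi\,1\{u\le t\}$. Let $\bar\beta_l(t)=\EE\{\beta(t)\mid\bar X(t-)=l\}$, so that $d\bA(t)c=\bar\beta(t)dt$. Define
\[
f^n_t=\gamma_{t,\bar\beta(t)},\qquad J_n\omega=J_0\omega+\int_0^\tau\omega(t)f_t^n\,dt.
\]
In Lemma 2(a), Lemma 2(b) and Lemma 3, $\nu$ is arbitrary in model (N) and equals one in model (M).

\begin{lemma}
(a) For a working score $g$, $E\zeta(g)=0$, $E\zeta(g)^2\le C\|g\|^2$, $E\zeta(g)^4\le C\|g\|_\infty^2\|g\|^2$, and $\|\bar\WW_n(g)-\WW_n(g)\|_2\le C\eta_n\|g\|_\infty$.

(b) $\|\gamma_{t,\phi}\|^2\le\Lambda\sum_lp_l(t)\phi_l^2$, $\|f^n_t\|^2\le\Lambda^2v(t)$, and $\gamma_{t,c}=J_n1_{[0,t]}$.

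(c) Under C5, $\eta_n\to0$, $f_t^n\to f_t$ for each $t$, and $J_n\to J$ in operator norm. If $\omega_n\to\omega$ in $L^2(dV)$, then $\|\bar\WW_n(J_n\omega_n)-\WW_n(J\omega)\|_2\to0$.
\end{lemma}

\begin{proof}
(a) Write $\zeta(g)=\int Yg\,dM+\int Yg(a-\bar a)dt$. The first term has variance $\|g\|^2$. By the Burkholder--Rosenthal inequality, its fourth moment is at most $C\{E(\int Yg^2a\,dt)^2+E\int Yg^4a\,dt\}\le C\|g\|_\infty^2\|g\|^2$. The second term vanishes in model (M). In model (N), its integrand has mean zero at each time. Its square is at most $C\int g^2(a+\bar a)dt$, which has expectation at most $C\|g\|^2$. Its absolute value is also at most $\|g\|_\infty\int|a-\bar a|dt\le C\|g\|_\infty$. These bounds give (a).

(b) We have
\[
\|\gamma_{t,\phi}\|^2=\sum_{l\ne l'}\int_0^tr_lp_l\{\be_{ll'}\bP(u,t)\phi\}^2dA_{ll'}(u).
\]
Without the factor $r_l\le\Lambda$, this is the sum over the two groups of the variance of $\phi$ at time $t$ for the Markov chain with intensity $\bA$. That chain has marginals $p$, which gives the first bound. Jensen's inequality gives the second. The identity follows from $\bP(u,t)c=c+\int_u^t\bP(u,s)\bar\beta(s)ds$.

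(c) In model (M), $\bar a=a$. In model (N), the $\sigma$-fields generated by $\bar X(t-)$ increase to the history before $t$ as $\nu\to\infty$. Martingale convergence gives $\bar a(t)\to a(t)$, and hence $\eta_n\to0$.

Apply the backward equation for $\bP(u,t)\bar\beta(t)$ along the path of $\bar X$. With $\bar g=f^n_t/r$, which is bounded by $2\Lambda$,
\[
\bar\beta_{\bar X(t)}(t)-\{\bP(0,t)\bar\beta(t)\}_{\bar X(0)}=S_{\bar g}(t)+\int_0^t\bar g(a-\bar a)du.
\]
Multiply by $S_g(t)$ and apply $\EE$. The second term on the left is constant within groups and contributes zero. Also $\EE\{S_{\bar g}(t)S_g(t)\}=\langle f_t^n,g\rangle$. Therefore
\[
\|f^n_t-f_t\|\le C\big[\EE\{\bar\beta_{\bar X(t)}(t)-\beta(t)\}^2\big]^{1/2}+C\eta_n\to0.
\]
At a Markov law the right side is zero for $\nu=1$ in both models, which with \eqref{var} proves Remark 3. By dominated convergence,
\[
\|J_n-J\|^2\le\int_{\{v>0\}}\|f_t^n-f_t\|^2/v(t)\,dt\to0.
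\]
Finally, for bounded $\omega'$ we have $\|J_n\omega'\|_\infty\le C\|\omega'\|_\infty$. By (a),
\[
\|\bar\WW_n(J_n\omega_n)-\WW_n(J\omega)\|_2\le C\|\omega_n-\omega'\|+C\eta_n\|\omega'\|_\infty+\|J_n\omega'-J\omega\|.
\]
Let $n\to\infty$ and then $\omega'\to\omega$.
\end{proof}

Define the row vector process $Z_n$ by $Z_n(0)=0$ and
\[
dZ_n=Z_n\,d\bA+n^{-1/2}\sum_{l\ne l'}r_l\be_{ll'}(dN_{ll'}-Y_l\,dA_{ll'}),
\]
so that $Z_n(t)\phi=\bar\WW_n(\gamma_{t,\phi})$. Let $\hat\bG$ and $\bG$ be the symmetric $K\times K$ matrices with entries, for $k\le k'$,
\begin{align*}
\hat\Gamma_{kk'}&=c^\top\hat\bO(0,t_k)\hat\bP(t_k,t_{k'})c+K^{-3}1\{k=k'\},\\
\Gamma_{kk'}&=\langle\gamma_{t_k,c},\gamma_{t_{k'},c}\rangle+K^{-3}1\{k=k'\}.
\end{align*}
Write $x\lesssim y$ if $|x|/(\bar q^{\,C}y)$ is bounded in probability, uniformly in $n$, $\nu$, $K$ and the distributions satisfying C1--C4. Let $\|\cdot\|_F$ be the Frobenius norm.

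\begin{lemma}
Put $\varrho=\sqrt n(\hat p-p)-Z_n$. Then
\[
\sup_t|\hat p-p|\lesssim n^{-1/2},\qquad\sup_t|\varrho|\lesssim n^{-1/2},\qquad\|\hat\bG-\bG\|_F\lesssim Kn^{-1/2}.
\]
Also $\int\omega\,d\varrho\lesssim n^{-1/2}$ for each deterministic $\omega$ with $|\omega|\le1$, with a bound that does not depend on $\omega$.
\end{lemma}

\begin{proof}
We use two estimates. The first is that, for a scalar predictable process $x$,
\begin{equation}\label{basic}
\|x(t)\|_4\le\{p_l(t)+n^{-1}\}^{1/2}\ \text{for all }t\quad\Longrightarrow\quad
\Big\|\sup_t\Big|\int_0^tx\,d(\hat A_{ll'}-A_{ll'})\Big|\Big\|_2\le Cn^{-1/2}.
\end{equation}
To prove it, write $d(\hat A_{ll'}-A_{ll'})$ as a martingale increment plus $\xi(t)dt$. Here $\xi$ is the average intensity of the subjects at risk, taken as zero if there are none, minus $\bar a$. Given which subjects are at risk in $l$, their intensities are i.i.d., bounded, and have mean $\bar a$ by C4. Thus $E(\xi^4\mid Y_l)\le C(1+Y_l)^{-2}$. The binomial distribution gives $E(1+Y_l)^{-2}\le C(1+np_l)^{-2}$. Consequently
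\[
\|x\xi\|_2\le Cn^{-1/2},\qquad E\{x^2/(1+Y_l)\}\le C/n.
\]
The first bound controls the drift. The martingale has predictable variation rate at most $C/(1+Y_l)$, so the second bound and Doob's inequality control the rest.

The second estimate is that
\begin{equation}\label{solve}
z(t)=z_0(t)+\int_0^tz(u-)d\hat\bA(u)\quad\Longrightarrow\quad\sup_t|z|\le\bar q^{\,C}\Big\{1+\sum_{l\ne l'}\hat A_{ll'}(\tau)\Big\}\sup_t|z_0|.
\end{equation}
Indeed, $z(t)=z_0(t)+\int_0^tz_0(u-)d\hat\bA(u)\hat\bP(u,t)$, and $\hat\bP$ is a stochastic matrix. The compensator of $\hat A_{ll'}$ has rate at most $\Lambda$, so the factor in braces is $\lesssim1$.

\emph{The estimator.} The process $\hat p-p$ solves the equation in \eqref{solve} with $z_0=\int p\,d(\hat\bA-\bA)$. Hence \eqref{basic} gives the first claim. Since $dN_{ll'}-Y_l\,dA_{ll'}=Y_l\,d(\hat A_{ll'}-A_{ll'})$, subtraction gives
\[
d\varrho=\varrho(t-)d\hat\bA+x\,d(\hat\bA-\bA),\qquad x_l=Z_{nl}(t-)+\sqrt n\,(p_l-r_lY_l/n).
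\]
Both parts of $x_l$ are normalized sums of centered i.i.d.\ variables with second and fourth moments at most $Cp_l$. For the first part this is Lemma 2(a,b). Thus $Ex_l^4\le C(p_l^2+p_l/n)$. Now \eqref{basic} and \eqref{solve} give the bound on $\varrho$. Integrating $\omega$ against the last display gives the bound on $\int\omega\,d\varrho$.

\emph{The covariance.} Put $d\bR=\sum_{l\ne l'}r_lp_l\be_{ll'}^\top\be_{ll'}dA_{ll'}$ and $\bO(t)=\int_0^t\bP(u,t)^\top d\bR(u)\bP(u,t)$. With $u_l=x_l+\varrho_l(t-)$, we have $\hat p_l(t-)=r_lY_l/n+u_l/\sqrt n$. On $\{Y_l>0\}$, therefore,
\[
\frac{n\hat p_l(t-)^2}{Y_l}-r_lp_l=r_l\Big(\frac{r_lY_l}n-p_l\Big)+\frac{2r_lu_l}{\sqrt n}+\frac{u_l^2}{Y_l}.
\]
The integral of the absolute value against $d\hat A_{ll'}$ is $\lesssim n^{-1/2}$. For the terms in $\varrho$ this follows from its supremum bound. For the others it follows by taking expectations and using the moment bounds above. Together with \eqref{basic}, this gives $\sup_t|\hat\bR-\bR|\lesssim n^{-1/2}$.

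At each jump, $\hat\bO(0,t)$ is multiplied by $(\mathbf I+d\hat\bA)^\top$ on the left and by $\mathbf I+d\hat\bA$ on the right, and $d\hat\bR$ is added. Also $d\bO=d\bA^\top\bO+\bO\,d\bA+d\bR$. Hence $\hat\bO(0,\cdot)-\bO$ obeys the former recursion with forcing term
\[
d(\hat\bA-\bA)^\top\bO+\bO\,d(\hat\bA-\bA)+d\hat\bA^\top\bO\,d\hat\bA+d(\hat\bR-\bR).
\]
Lemma 2(b) gives $|\Omega_{ll'}|\le\Lambda(p_lp_{l'})^{1/2}$, so \eqref{basic} applies to the first two terms. The third equals $\Omega_{ll}Y_l^{-2}\be_{ll'}^\top\be_{ll'}$ at a jump $l\to l'$, and the expected sum of these coefficients is at most $C/n$ for each pair $(l,l')$. The proof of \eqref{solve} applies with the stochastic matrices $\hat\bP\otimes\hat\bP$. We obtain $\sup_t|\hat\bO(0,t)-\bO(t)|\lesssim n^{-1/2}$.

Finally, for $t\ge t_k$ let $y(t)=c^\top\bO(t_k)\bP(t_k,t)$, and let $\hat y$ be its estimated version. Since $y(t)\phi=\langle\gamma_{t_k,c},\gamma_{t,\phi}\rangle$, Lemma 2(b) gives $|y_l(t)|\le Cp_l(t)^{1/2}$. The process $\hat y-y$ solves the equation in \eqref{solve} from time $t_k$, with
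\[
z_0(t)=c^\top\{\hat\bO(0,t_k)-\bO(t_k)\}+\int_{t_k}^ty\,d(\hat\bA-\bA).
\]
Summing the second-moment bounds \eqref{basic} over $k$ gives $\sum_k\sup_t|\hat y-y|^2\lesssim K/n$. Hence $\|\hat\bG-\bG\|_F^2\lesssim K^2/n$.
\end{proof}

We now prove parts (b) and (c) of Theorem 1. Let $\delta\in\mathcal D$ and $\sup|\hat\delta-\delta|=o_p(n^{-1/4})$. In matrix expressions, functions are identified with their vectors of values at $t_1,\ldots,t_K$.

\emph{Step 1: convergence of projections.} Work in $\HH\oplus\mathbb R^K$, with an orthonormal basis $\epsilon_1,\ldots,\epsilon_K$ of the second summand. The vectors
\[
y_k=J_n1_{[0,t_k]}+K^{-3/2}\epsilon_k
\]
have Gram matrix $\bG$. Put $y_0=\epsilon_0=0$. For $y$ in their span, let $\bar\WW_n(y)$ be $\bar\WW_n$ applied to the $\HH$-component of $y$. Then $\bar\WW_n(y_k)=Z_n(t_k)c$ and $\|\bar\WW_n(y)\|_2\le C\|y\|$. Let $\Pi^n_t$ be the projection onto the span of $\{y_k:t_k\le t\}$. We claim that, if $g_n\to g$ in $\HH$, then
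\begin{equation}\label{proj}
\|\Pi^n_tg_n-\Pi_tg\|\to0,\qquad\|\bar\WW_n(\Pi_t^ng_n)-\WW_n(\Pi_tg)\|_2\to0.
\end{equation}
For the first assertion we may take $g_n=g$. Each $J1_{[0,s]}$ with $s\le t$ is a limit of vectors $y_k$ with $t_k\le t$. These scores span a dense subspace of $\mathcal Y_t$, which settles the case $g\in\mathcal Y_t$. Now let $g\perp\mathcal Y_t$. The $\HH$-component of $\Pi_t^ng$ is $J_n\omega_n$, where $\omega_n$ vanishes after $t$. For large $n$, $J_n$ is uniformly bounded below, so $\|\omega_n\|\le C\|g\|$. Therefore
\[
\|\Pi_t^ng\|^2=\langle g,J_n\omega_n\rangle=\langle g,(J_n-J)\omega_n\rangle\to0.
\]
For the second assertion, write $J_n\omega_n$ for the $\HH$-component of $\Pi_t^ng_n$, and $J\omega=\Pi_tg$. The first assertion implies $\omega_n\to\omega$, and Lemma 2(c) applies.

\emph{Step 2: the statistics with known covariance.} Let $\iota_k=y_k-\Pi^n_{t_{k-1}}y_k$, $v_k=\|\iota_k\|^2$ and $b_k=\bar\WW_n(\iota_k)$. We have
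\[
y_k-y_{k-1}=J_01_{(t_{k-1},t_k]}+\int_{t_{k-1}}^{t_k}f_u^n\,du+K^{-3/2}(\epsilon_k-\epsilon_{k-1}).
\]
The first term is orthogonal to $y_1,\ldots,y_{k-1}$. Hence $\|\iota_k-J_01_{(t_{k-1},t_k]}\|\le C/K$, and so $\sum_{t_k\le t}v_k\to V(t)$ uniformly. The same display gives
\begin{equation}\label{tele}
\sum_{i\le k}\iota_i=y_k-\int_0^{t_k}\Pi_u^nf_u^n\,du+K^{-3/2}\sum_{i<k}\Pi^n_{t_i}\epsilon_i.
\end{equation}
The terms of the last expression have norms adding to at most $K^{-1/2}$. By \eqref{proj} and dominated convergence,
\begin{equation}\label{iota}
\max_k\Big\|\sum_{i\le k}\iota_i-\UU1_{[0,t_k]}\Big\|\to0.
\end{equation}
Applying $\bar\WW_n$ to \eqref{tele} gives, uniformly in $k$,
\[
\sum_{i\le k}b_i=\bar\WW_n(J_01_{[0,t_k]})+\int_0^{t_k}\{\bar\WW_n(f_u^n)-\bar\WW_n(\Pi^n_uf^n_u)\}du+O_p(K^{-1/2}).
\]
The difference $\bar\WW_n(J_01_{[0,t]})-\WW_n(J_01_{[0,t]})$ is the time integral of a normalized sum of the centered variables $Yr\sigma(a-\bar a)$. Its supremum thus has expectation at most $C\eta_n$. For the integral, use Lemma 2, \eqref{proj} and dominated convergence. We obtain $\max_k|\sum_{i\le k}b_i-B_n(t_k)|=o_p(1)$, where
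\[
B_n(t)=\WW_n(J_01_{[0,t]})+\int_0^t\WW_n(f_u-\Pi_uf_u)du=\WW_n(\UU1_{[0,t]}).
\]
The first term is a martingale with jumps at most $\Lambda/\sqrt n$ and predictable variation tending to $V$. It converges by the martingale central limit theorem. The second is asymptotically equicontinuous, because its derivative is bounded in probability in $L^2(dt)$. The multivariate central limit theorem and the isometry of $\UU$ now give $B_n\leadsto\mathbb B\circ V$, jointly with any $\WW_n(g)$.

Next put $g_n=J_n(J_n^*J_n)^{-1}(d\delta/dV)$. Then $g_n\to g_\delta$ and $\langle g_n,y_k\rangle=\delta(t_k)$. Let $D^0_k=Z_n(t_k)c$ and $d_k=\langle g_n,\iota_k\rangle$. By \eqref{proj} and \eqref{iota},
\begin{equation}\label{ideal}
\begin{gathered}
\delta^\top\bG^{-1}D^0=\bar\WW_n(\Pi^n_\tau g_n)=\WW_n(g_\delta)+o_p(1),\qquad
\delta^\top\bG^{-1}\delta=\|\Pi^n_\tau g_n\|^2\to I(\delta),\\
\sup_t\Big|\sum_{t_k\le t}d_k-\int_0^tw_\delta\,dV\Big|\to0.
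\end{gathered}
\end{equation}

\emph{Step 3: the estimated covariance.} The recursion \eqref{filter} is the Kalman filter for a linear model with transition matrices $\hat\bP_k$, state noise covariances $\hat\bO(t_{k-1},t_k)$, observation vector $c$ and observation noise variance $K^{-3}$. The observations of that model have covariance matrix $\hat\bG$. The vectors $\sqrt n\{\hat p(t_k)-\tilde p_k\}$ obey the same recursion, with input $D_k=\sqrt n\hat\Delta(t_k)$ and output $\hat b_k$. The filter returns the successive linear prediction errors and their variances. Thus, with $\hat\bT$ the lower triangular Cholesky factor of $\hat\bG$,
\[
\hat v_k=\hat T_{kk}^2,\qquad\hat b_k=\hat T_{kk}(\hat\bT^{-1}D)_k,\qquad\hat d_k=\hat T_{kk}(\hat\bT^{-1}\hat\delta)_k.
\]
The same formulas express $v_k,b_k,d_k$ through $D^0$, $\delta$ and the Cholesky factor $\bT$ of $\bG$.

Since $\bG\ge K^{-3}\mathbf I$, we have $\|\bT^{-1}\|\le K^{3/2}$. By C5, $\bar q=n^{o(1)}$ and $K^{9/2}=O(n^{9/20})$. Lemma 3 therefore gives
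\[
\|\mathbf F\|_F=o_p(K^{-1/2}),\qquad\mathbf F=\bT^{-1}(\hat\bG-\bG)\bT^{-\top}.
\]
The Cholesky factor of $\mathbf I+\mathbf F$ is $\mathbf I+\mathbf E=\bT^{-1}\hat\bT$. As $\mathbf E$ is triangular,
\[
\|\mathbf E\|_F\le\|\mathbf E+\mathbf E^\top\|_F\le\|\mathbf F\|_F+\|\mathbf E\|_F^2.
\]
By continuity along $\mathbf I+s\mathbf F$, $0\le s\le1$, this implies $\|\mathbf E\|_F\le2\|\mathbf F\|_F$ whenever $\|\mathbf F\|_F<1/4$. Hence $\max_k|\hat T_{kk}/T_{kk}-1|=o_p(K^{-1/2})$.

In the Euclidean norm, $|\bT^{-1}\delta|=O(1)$ by \eqref{ideal}, and $|\bT^{-1}(\hat\delta-\delta)|\le K^2o_p(n^{-1/4})=o_p(K^{-1/2})$. Therefore $|\hat\bT^{-1}\hat\delta-\bT^{-1}\delta|=o_p(K^{-1/2})$. As $\sum v_k=O(1)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{any}
\sum_k|\hat v_k-v_k|+\sum_k|\hat d_k-d_k|=o_p(1),\qquad\hat I\overset p\to I(\delta).
\end{equation}
Moreover, $E|\bT^{-1}D^0|^2\le CK$ by Step 1. Under $H_0$, Lemma 3 gives $|\bT^{-1}(D-D^0)|\lesssim K^2n^{-1/2}$, so $|\hat\bT^{-1}D-\bT^{-1}D^0|=o_p(1)$. Under $H_0$, therefore,
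\begin{equation}\label{null}
\sum_k|\hat b_k-b_k|=o_p(1),\qquad\hat U=\delta^\top\bG^{-1}D^0+o_p(1)=\WW_n(g_\delta)+o_p(1).
\end{equation}

\emph{Step 4: conclusion.} Step 2 and \eqref{any} give $\hat V\to V$. Under $H_0$, Step 2 and \eqref{null} give $\sup|\hat B-B_n|=o_p(1)$. By \eqref{lan}, these statements persist along local sequences. Le Cam's third lemma adds the drift $\langle\UU1_{[0,t]},g\rangle=\int_0^tw_{\delta_g}dV$, which proves (b).

Under a fixed alternative, $|\Delta'|\le v$, so $\Delta\in\mathcal D$. By Lemma 3 we may take $\delta=\Delta$ and $\hat\delta=\hat\Delta$. Then $\hat b_k=\sqrt n\,\hat d_k$, and (c) follows from \eqref{ideal}, \eqref{any} and the injectivity of $\delta\mapsto w_\delta$. \qed

\subsection{Proof of Theorem 2}

A score with $\delta_g=0$ preserves the null hypothesis only to first order, whereas validity constrains a test only at exact null laws. The next lemma closes this gap.

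\begin{lemma}
Let $\PP$ satisfy C2. There are deterministic functions $\theta_\pm:[0,\tau]\to[0,1]$ such that multiplying the intensities of the positive and negative jumps by $\theta_+$ and $\theta_-$ gives a law $\tilde\PP$ that satisfies $H_0$ and
\[
\int(d\tilde\PP^{1/2}-d\PP^{1/2})^2\le4e^{17\Lambda\tau}\rho^2(\PP).
\]
If $\PP$ is Markov, so is $\tilde\PP$.
\end{lemma}

\begin{proof}
We thin the larger flow down to the smaller one. Thinning changes all later flows, so this is a fixed-point problem. For an adapted c\`adl\`ag process $Z$ with $\EE\sup|Z|<\infty$, put
\[
F^Z_\pm(t)=\EE\{|Z(t-)|a_\pm(t)\},\qquad\theta^Z_\pm=\frac{\min(F^Z_+,F^Z_-)}{F^Z_\pm},
\]
with $0/0=1$. Let $dM_\pm=\sum_m1\{\sigma_m=\pm1\}dM_m$, and define
\[
(\mathcal TZ)(t)=1+\sum_\pm\int_0^tZ(u-)\{\theta^Z_\pm(u)-1\}dM_\pm(u).
\]
Take two such processes $Z$ and $\tilde Z$, and let $\chi(t)=\EE|Z(t-)-\tilde Z(t-)|$. For either sign,
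\[
|\theta^Z-\theta^{\tilde Z}|F^{\tilde Z}\le|\theta^ZF^Z-\theta^{\tilde Z}F^{\tilde Z}|+|F^Z-F^{\tilde Z}|\le2\Lambda\chi.
\]
It follows that $\EE\{|Z(t-)\theta_\pm^Z-\tilde Z(t-)\theta_\pm^{\tilde Z}|a_\pm\}\le3\Lambda\chi$. Bounding the integrals by their total variations gives
\[
\EE\sup_{s\le t}|\mathcal TZ(s)-\mathcal T\tilde Z(s)|\le C\int_0^t\chi(u)du.
\]
Picard iteration therefore converges to a fixed point $Z$. Put $\theta_\pm=\theta^Z_\pm$. Then $Z$ is the stochastic exponential of $\sum_\pm\int(\theta_\pm-1)dM_\pm$. It lies in $[0,e^{\Lambda\tau}]$ and is the likelihood ratio process of the thinned law $\tilde\PP$. The flows of $\tilde\PP$ are $\theta_\pm F^Z_\pm$, which are equal. Thus $\tilde\PP$ satisfies $H_0$. Deterministic thinning preserves the Markov property.

Let $H(t)=\EE\{\sqrt{Z(t)}-1\}^2=2\EE\{1-\sqrt{Z(t)}\}$. The process $\sqrt Z$ has compensator rate $-\frac12\sqrt Z\sum_\pm(1-\sqrt{\theta_\pm})^2a_\pm$. Using $x\le2x^2+(x-1)^2$ with $x=\sqrt Z$, we get
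\[
H'=\sum_\pm(1-\sqrt{\theta_\pm})^2\,\EE(\sqrt Z\,a_\pm)\le2\Big(\sqrt{F_+^Z}-\sqrt{F_-^Z}\Big)^2+\Lambda H.
\]
By Minkowski's inequality, $|(F^Z_\pm)^{1/2}-F_\pm^{1/2}|\le(\Lambda H)^{1/2}$. Hence
\[
H'\le4\big(\sqrt{F_+}-\sqrt{F_-}\big)^2+17\Lambda H,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{lemma}
At a null law, every $g\in\HH$ is the score of a local sequence. If $\delta_g=0$, the sequence can be chosen to satisfy $H_0$ for every $n$.
\end{lemma}

\begin{proof}
First let $g$ be bounded. For small $s$, let $\PP^{s,g}$ have intensities $(1+sg_m)a_m$. Its likelihood ratio process is
\[
Z^s(t)=\prod_{u\le t}\prod_m\{1+sg_m(u)\}^{dN_m(u)}\exp\Big(-s\int_0^tga\,du\Big).
\]
The number of jumps is dominated by a Poisson variable. Taylor's formula therefore gives $\sqrt{Z^s(t)}=1+\frac s2S_g(t)+O(s^2)$ in $L^2(\PP)$, uniformly in $t$.

Let $F^s_\pm$ be the flows of $\PP^{s,g}$, and put $F=F_+=F_-$. The number $F^s_\pm(t)^{1/2}$ is the $L^2$ norm of $\{Z^s(t-)(1+sg_m(t))\}^{1/2}$ under the measure $1\{\sigma_m=\pm1\}a_m(t)\,d\PP$. Thus $(F_\pm^s)^{1/2}-F^{1/2}=O(s)$ uniformly in $t$, and $F_\pm^s=0$ where $F=0$. By \eqref{deriv}, $(F_+^s-F_-^s)/s\to\delta_g'$. Bounded convergence gives
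\[
s^{-2}\rho^2(\PP^{s,g})\to\int_{\{F>0\}}\frac{(\delta_g')^2}{4F}\,dt\le C\|J^*g\|^2.
\]

For general $g$, choose bounded scores $g_i\to g$. Take $s=n^{-1/2}$ and let $i=i(n)\to\infty$ sufficiently slowly. Then $\PP^{s,g_i}$ is a local sequence with score $g$. If $\delta_g=0$, then $J^*g_i\to0$, so we can also arrange that $n\rho^2(\PP^{s,g_i})\to0$. Lemma 4 gives null laws within Hellinger distance $o(n^{-1/2})$ of this sequence. They have the same score.
\end{proof}

To prove Theorem 2(a), let the local sequence have score $g$ with $\delta_g=\theta\delta$. The score $g-\theta g_\delta$ has difference zero. By Lemma 5 it belongs to a local sequence of null laws, along which a valid test has asymptotic level at most $\alpha$. By \eqref{lan}, the log likelihood ratio of the first sequence to the second is, under the second, asymptotically normal with variance $\theta^2I(\delta)$ and mean $-\theta^2I(\delta)/2$. The Neyman--Pearson lemma gives the bound.

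The expansions in (b) are \eqref{any} and \eqref{null}. By Le Cam's third lemma, along a local sequence with score $g$, the statistic $\hat U/\hat I^{1/2}$ is asymptotically normal with variance one and mean
\[
\langle g_\delta,g\rangle/I(\delta)^{1/2}=I(\delta)^{-1/2}\int w_\delta w_{\delta_g}\,dV.
\]
This mean is zero for null sequences, and it is $\theta I(\delta)^{1/2}$ when $\delta_g=\theta\delta$.

For (c), let $\varphi_n$ be the tests. Under $\PP$, pass to a subsequence along which $(\varphi_n,B_n)\leadsto(\varphi_\infty,B)$, and put $\varphi(B)=E(\varphi_\infty\mid B)$. Validity gives $E\varphi(B)\le\alpha$. For $w\in L^2(dV)$, approximation by step functions shows that $\WW_n(\UU w)$ converges jointly to $\int w\,dB$. By \eqref{lan} and contiguity, the power along a local sequence with score $\UU w$ tends to
\[
E\Big\{\varphi(B)\exp\Big(\int w\,dB-\tfrac12\|w\|^2\Big)\Big\}=E\varphi\Big(B+\int_0^\cdot w\,dV\Big),
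\]
where the equality is the Cameron--Martin formula. Take $w=w_{\delta_1}$. \qed

\subsection{Proof of Theorem 3}

(a) Give the law $\tilde\PP$ of Lemma 4 the same allocation and censoring mechanism as $\PP$. It satisfies $H_0$ and C1--C4. Censoring cannot increase Hellinger distance, and squared Hellinger distance is subadditive over independent subjects. The two distributions of the sample are therefore within total variation distance $C\{n\rho^2(\PP)\}^{1/2}$. This is at most $\alpha$ if $c_1$ is small.

(b) Let $\omega=(F_+-F_-)/(F_++F_-)$, with $0/0=0$, and put
\[
\mu=\int\omega\,d\Delta=\int\omega^2(F_++F_-)dt.
\]
Then $|\omega|\le1$ and $\rho^2(\PP)\le\mu\le2\rho^2(\PP)$. Let $D_\omega=\int\omega\,d\hat\Delta$, computed with $\nu=1$. Let $N_\omega$ be $n^{-1}$ times the sum of $\omega^2$ over the observed times of entry into or exit from $j$. Reject if
\[
D_\omega\ge\mu/2\quad\text{and}\quad N_\omega\le2\mu.
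\]

Consider any distribution satisfying C1--C4, with difference $\Delta^*$ and flows $F_\pm^*$. Put $\mu^*=\int\omega^2(F^*_++F^*_-)dt$. Under this distribution $\int\omega\,d(Z_nc)=\bar\WW_n(J_n\omega)$, which has variance at most $C\mu^*$ by Lemma 2(a,b). Lemma 3 then gives
\[
D_\omega=\int\omega\,d\Delta^*+O_p\{(\mu^*/n)^{1/2}+n^{-1}\},
\]
with constants depending only on $q,\Lambda$ and $\tau$. Also $\mu^*/\Lambda\le EN_\omega\le\mu^*$ by C3, and $\operatorname{var}(N_\omega)\le C\mu^*/n$ by C2.

Under $\PP$ we have $\mu^*=\mu$, so the test rejects with probability at least $1-\alpha$ when $n\mu$ is large. Under a null law with $\mu^*\le4\Lambda\mu$, the event $D_\omega\ge\mu/2$ has probability at most $\alpha$ when $n\mu$ is large. Under a null law with $\mu^*>4\Lambda\mu$, Chebyshev's inequality gives
\[
\Pr(N_\omega\le2\mu)\le\Pr(N_\omega\le EN_\omega/2)\le C/(n\mu).
\]
Choose $c_2$ large enough for all three cases. \qed

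\subsection{Proof of Theorem 4}

In each example the groups have the same null distribution and $\lambda_1=\lambda_2=1/2$. We take $h=1$ and $j=2$. Let $\DD$ be the continuous Gaussian null limit of the ordinary Aalen--Johansen process $\sqrt n\hat\Delta$. Along a local sequence with difference $\delta$, the limit is $\DD+\delta$. Indeed, in each example the estimators are ratios and products of empirical processes of at most two event times, so this follows from Donsker's theorem and the delta method.

(a) Let all three illness-death intensities equal one, let $\tau=1/2$, and fix $t_0=1/4$. For $0<s\le t$, the covariance of $\DD(s)$ and $\DD(t)$ is a positive multiple of $P_{12}(0,s)\{P_{22}(s,t)-P_{12}(0,t)\}$. It is positive because $P_{22}\ge e^{-1/2}$ and $P_{12}\le1/4$. Regressing on $\DD(t_0)$ therefore gives
\[
\DD=\DD_0+\xi\psi,
\]
where $\xi$ is standard normal and independent of $\DD_0$, and $\psi$ is continuous and positive on $(0,\tau]$.

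Let $\delta$ be the symmetric tent function of height $\eta$ on $[t_0,t_0+\eta^3]$. Here $v$ is bounded above and below. By Theorem 1(a), $I(\delta)$ is of order $1/\eta$, so the power of the log-rank test tends to one as $\eta\to0$. Also $0\le\delta\le C\eta\min(\psi,\psi^2)$. We bound the power of the three tests uniformly in their limiting weight $W$.

For the linear statistic $\int W\DD\,dt$, the shift is $\int W\delta\,dt\le C\eta\int W\psi\,dt$. Its standard deviation is at least $\int W\psi\,dt$. The power is thus at most $\alpha+C\eta$.

For the statistic $\sup W|\DD|$, condition on $\DD_0$. The values of $\xi$ for which the test accepts $\DD$ form an interval. Since $|\DD+\delta|\le\max(|\DD|,|\DD+C\eta\psi|)$, the test accepts $\DD+\delta$ whenever both $\xi$ and $\xi+C\eta$ lie in that interval. The power is again at most $\alpha+C\eta$.

For the $L^2$ statistic, put $Q(x)=\int W^2x^2dt/\int W^2\psi^2dt$. Then
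\[
|Q(\DD+\delta)-Q(\DD)|\le C\eta(1+\sup|\DD|).
\]
Given $\DD_0$, $Q(\DD)$ is a monic quadratic in $\xi$. It therefore falls in any interval of length $\sqrt\eta$ with probability at most $\eta^{1/4}$. The power is at most $\alpha+\eta^{1/4}+\Pr\{C\sqrt\eta(1+\sup|\DD|)>1\}$. Now let $\eta\to0$.

(b) Let states 2 and 3 be absorbing and $\tau=2$. The intensity into state 3 is $\log2$ on $(0,1]$, and the intensity into state 2 is $b$ on $(1,2]$. Both vanish otherwise. Subjects are censored at time 1 with probability $1-e^{-b}$, and are otherwise uncensored. The cumulative incidence is $F(t)=\{1-e^{-b(t-1)}\}/2$ on $[1,2]$.

In each group, the estimator is the fraction event-free at time 1 multiplied by the empirical distribution function of the event times of those who remain under observation. Hence
\[
\DD(t)=2F(t)\xi+(2e^b)^{1/2}\,\mathbb U\{2F(t)\},
\]
where $\xi$ is standard normal and $\mathbb U$ is an independent Brownian bridge. In particular, $\operatorname{var}\DD(2)\le3$.

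Take $\delta=-\theta(1-F)\log(1-F)$. In a Markov model $\|J1_{[0,2]}\|^2=\operatorname{var}\DD(2)$, so \eqref{var} gives $I(\delta)\ge\delta(2)^2/3$. This bound tends to $\theta^2(\log2)^2/12$ as $b\to\infty$.

The censoring survival function is constant on $(1,2]$. Gray's statistic is therefore asymptotically proportional to
\[
\int_1^2(1-F)\,d\Big(\frac{\DD}{1-F}\Big)=\DD(2)+\int_1^2\frac{\DD\,dF}{1-F}.
\]
Its shift is $\theta F(2)\le\theta/2$. Since the bridge has nonnegative covariances, its variance is at least $2e^b\operatorname{var}\int_1^2\mathbb U(2F)dF$, which is of order $e^b$. Choose $\theta$ large, and then $b$ large.

(c) Let $\tau=3$. Subjects fall ill at rate one during $(0,2]$, do not fall ill later, and do not die while healthy. Call an illness early if it begins before time 1. Deaths occur only during $(2,3]$, at rate $b$ after an early illness and at rate zero otherwise. Each subject is independently censored at time 2 with probability $1/2$. Put $\delta_0(t)=\{1-e^{-b(t-2)}\}1\{t>2\}$, which belongs to $\mathcal D$.

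The variable
\[
1\{\text{ill at }3\}-1\{\text{ill at }2\}+(1-e^{-b})1\{\text{ill at }1\}=1\{\text{early}\}\big(1\{\text{alive at }3\}-e^{-b}\big)
\]
has second moment at most $e^{-b}$ in each group. Here $r\le4$. By the Cauchy--Schwarz inequality, every score satisfies
\[
\{\delta_g(3)-\delta_g(2)+(1-e^{-b})\delta_g(1)\}^2\le8e^{-b}\|g\|^2.
\]
Consequently $I(\delta_0)\ge e^b(1-e^{-b})^2/8$.

After time 2, the Aalen--Johansen estimator is the fraction ill at time 2 multiplied by the surviving fraction of the uncensored ill subjects. In group 1, consider the proportion of early illnesses among all ill subjects minus the same proportion among the uncensored ill subjects. Let $\xi$ be its standardized Gaussian limit. Because the censoring is random, $\xi$ is uncorrelated with $\DD(t)$ for $t\le2$. Given the data up to time 2, the expected surviving fraction at $t>2$ is one minus $\delta_0(t)$ times the early proportion among the uncensored ill. Thus
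\[
\operatorname{cov}\{\DD(t),\xi\}=c_0\delta_0(t),\qquad t\in[0,3],
\]
where $c_0>0$ does not depend on $b$. Hence $\DD=\DD_0+c_0\xi\delta_0$ with $\DD_0$ independent of $\xi$. The distributions of $\DD$ and $\DD+s\delta_0$ are then within total variation distance $s/c_0$.

Take $\delta=e^{-b/4}\delta_0$. As $b\to\infty$, $I(\delta)\to\infty$, while the power of every test in class (c) is at most $\alpha+e^{-b/4}/c_0$. \qed

\end{document}
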